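\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\id}{\mathbf 1}
\newcommand{\ketbra}[1]{\ket{#1}\bra{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pg}{P_{\mathrm{guess}}}
\newcommand{\Pe}{P_{\mathrm{error}}}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\def\cN{\mathcal N}
\def\df{\mathbb F}
\def\bA{\mathbf A}
\def\bM{\mathbf M}
\def\bN{\mathbf N}
\def\E{\mathbb E}

\begin{document}

\title{\large\bfseries Sharp decoding thresholds for individual codes\\ on classical-quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\renewcommand{\abstractname}{\vspace{-3\baselineskip}}
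\begin{abstract}
The error exponent of a classical-quantum (CQ) channel is now known above the critical rate, but it describes the best codes and offers no guarantee for any particular one.
For the standard classical channels, Tillich and Z\'emor showed that the minimum distance $d$ of a given code forces its error probability to pass from near zero to near one within a noise window of width $O(1/\sqrt d)$.
Here I prove such a theorem for finite-dimensional CQ channels subject to added depolarizing noise.
For every code, linear or not, the optimal maximal error probability at one noise level, multiplied by the success probability at a level $\delta$ higher, is at most $e^{1-c\delta^2d}$.
The constant $c$ depends on the separation of the channel outputs and on their smallest eigenvalue at the higher noise level, but not on the length or size of the code.
If the outputs have full rank, erasures can take the place of depolarization, and the conclusion extends to all nearby channels.
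On symmetric channels of full rank it follows that linear codes of linear distance which reach capacity in a weak entropic sense automatically have an error exponent at least quadratic in the gap to capacity once the noise is reduced.

The classical proofs rest on the geometry of decoding regions, which a collective measurement does not have.
Instead I compare two derivatives of Gallager's function of the code, one in the R\'enyi order and one in the noise, through the skew information of the dual state.
The duality between coding and privacy amplification then gives corresponding statements for each fixed linear randomness extractor: weak secrecy against a slightly stronger quantum adversary implies a security parameter exponentially small in the distance of the extractor.
\end{abstract}

\section{Introduction}
Below the capacity of a channel with classical input and quantum output (a CQ channel), the error probability of the best codes decays exponentially in the blocklength.
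Holevo conjectured a formula for an achievable exponent~\cite{holevo}, which was proven by Renes~\cite{renes} and by Li and Yang~\cite{liyang}, and later in one-shot form by Cheng and Liu~\cite{chengliu}.
Above the critical rate it meets Dalai's sphere-packing bound~\cite{dalai}.
The argument in \cite{renes} uses a duality between decoding and privacy amplification, and shows that codes built from Toeplitz matrices suffice.

All of these proofs choose the code at random.
For a specific code, or a specific hash function, one usually knows much less: perhaps its minimum distance, and that it works in some weak sense at some noise level.
Does it then have an exponentially small error when the noise is a little lower?

Classically it does.
Building on work of Margulis~\cite{margulis}, Talagrand~\cite{talagrand}, and Z\'emor and Cohen~\cite{zemorcohen}, Tillich and Z\'emor showed that a binary linear code of minimum distance $d$ has error probability $e^{-\Omega(\delta^2d)}$ at a distance $\delta$ below its own threshold, on the binary symmetric and erasure channels~\cite{tz1}.
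They later treated the Gaussian channel~\cite{tz2}.
Their theorem remains a basic tool for converting weak guarantees into strong ones; see \cite{psw} for a recent example.
It is proven by applying an isoperimetric inequality to the set of correctable noise patterns.
For a CQ channel with noncommuting outputs there is no such set, and to my knowledge no counterpart of the theorem has been established.
Quantum versions of reverse hypercontractivity and of the blowing-up lemma have been used to prove strong converses~\cite{bdr,bt}, but the slack in those arguments grows with the blocklength.

In this paper I show that the phenomenon persists for CQ channels.
Let $W$ have distinct outputs $\varphi(a)$ on a finite-dimensional system $B$, and let $W_t$ have outputs $(1-t)\varphi(a)+t\id/|B|$.
Take any code of minimum distance $d$, and let $\eps(t)$ be its maximal error probability on $W_t$ under the best decoder.
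Then for $t<t'$,
\begin{equation}
\label{eq:intro}
\eps(t)\,\big(1-\eps(t')\big)\leq e^{1-c\,(t'-t)^2d}\,,
\end{equation}
where $c>0$ depends only on $W$ and on a positive lower bound for $t'$.
The latter is unnecessary if the outputs of $W$ have full rank.
No symmetry of the channel or linearity of the code is required, and the blocklength does not appear.
The dependence on $(t'-t)^2d$ is optimal.

The proof is carried by Gallager's function, evaluated for the code itself and not for a random ensemble.
This function is a R\'enyi conditional entropy of the message.
At orders above one it is controlled by the success probability, while at orders below one it controls the error probability.
The main step shows that a small reduction of the noise pays for moving the order across one.
Both the derivative in the order and the derivative in the noise turn out to be governed by a single quantity, the total symbol error of a tilted pretty good measurement.
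In the dual picture of \cite{renes,renesdual} this quantity is a Wigner-Yanase skew information~\cite{wy}, and in that form it is easily seen to be stable under the changes we need to make.

Several ideas are borrowed.
Letting the order of a norm vary along a noise semigroup goes back to Gross~\cite{gross}, and the logarithmic Sobolev inequality we use is a version of one by Temme, Pastawski, and Kastoryano~\cite{tpk}.
The link between entropy derivatives and estimation error is in the spirit of \cite{gsv}.
Salez obtained cutoff for Markov chains by comparing varentropy with the rate of change of entropy~\cite{salez}, and Alrabiah and Guruswami recently combined the pretty good measurement with minimum distance to bound the rate of binary codes~\cite{ag}.

Section~\ref{sec:setup} fixes notation and states two auxiliary lemmas, whose proofs are in the appendices.
Section~\ref{sec:main} derives the main result from two differential inequalities, which are established in Section~\ref{sec:lemma}.
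Section~\ref{sec:consequences} treats erasures, error exponents, privacy amplification, and pure state channels.

\section{Mathematical setup}
\label{sec:setup}
\subsection{Entropies and error probabilities}
All systems are finite-dimensional, all alphabets are finite, and logarithms are natural.
We write $\|\cdot\|_r$ for the Schatten norms, $S$ for the von Neumann entropy, and $D(\rho,\sigma)=\tr[\rho(\log\rho-\log\sigma)]$.
Consider states $\rho(x)$ indexed by a finite set $\cC$, and a prior $P$ on $\cC$.
For $s\in[-\tfrac12,\tfrac12]$ put $\alpha=\tfrac1{1+s}$ and
\begin{equation}
M_x=\big(P(x)\rho(x)\big)^{\alpha}\,,\qquad M=\sum_xM_x\,,\qquad Q(s)=\tr[M^{1+s}]\,,\qquad H(s)=\tfrac1s\log Q(s)\,.
\end{equation}
By the quantum Sibson identity~\cite{sharma}, $H(s)$ is the Petz conditional entropy $\bar H^\uparrow_\alpha$ of $X$ given the quantum system, and $H(0)\geq0$ is the conditional von Neumann entropy.
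It is nondecreasing in $s$.
Since $\alpha\leq2$, it obeys data processing: a channel applied to the states cannot decrease $H(s)$, or equivalently $Q(s)/s$.
See \cite{tomamichel} for these facts.
If the states contain a classical flag whose distribution does not depend on $x$, then $Q(s)$ is the average of its values conditioned on the flag.

Let $\Pg=1-\Pe$ be the optimal probability of determining $x$ under the prior $P$.
For $s<0$, operator monotonicity gives $P(x)\rho(x)\leq M^{1+s}$ for every $x$, and so
\begin{equation}
\label{eq:guess}
\Pg\leq Q(s)\qquad (s<0)\,.
\end{equation}
Our figure of merit is the optimal maximal error probability
\begin{equation}
\eps=\min_{\Lambda}\max_{x}\big(1-\tr[\Lambda(x)\rho(x)]\big)=\max_P\Pe\,,
\end{equation}
where $\Lambda$ ranges over POVMs and the second equality is the minimax theorem.
A channel with input alphabet $\df_q$ is called symmetric if every shift of the input is implemented by a unitary on the output.
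For a linear code on such a channel, $\Pe$ is concave in $P$ and invariant under translation by codewords.
Hence $\eps$ is then just the usual average error probability.

\subsection{The Gram operator and its skew information}
Let $\bA=(A_x)$ be a finite family of positive definite operators with sum $A$.
Put $\beta=\tfrac{1+s}2$ and $\gamma=\tfrac{s-1}2$, and for real $y$ define
\begin{equation}
w_y(x,x')=\tr[A_xA^{\gamma+iy}A_{x'}A^{\gamma-iy}]=\big\|A_x^{1/2}A^{\gamma+iy}A_{x'}^{1/2}\big\|_2^2\,.
\end{equation}
The weights $w=w_0$ are symmetric.
Since $A^\gamma\leq A_x^\gamma$, they satisfy
\begin{equation}
\label{eq:marginals}
\sum_{x'}w(x,x')=\tr[A_xA^s]\,,\qquad w(x,x)\leq\tr[A_x^{1+s}]\,.
\end{equation}
For $s=0$ and $\bA=\bM=(M_x)$, $w$ is the joint distribution of the message and the outcome of the pretty good measurement.
Given a function $g$ from the index set to a Euclidean space, let
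\begin{equation}
V_y(\bA,g)=\sum_{x,x'}w_y(x,x')\,|g(x)-g(x')|^2\,,\qquad V=V_0\,.
\end{equation}
Hermitian operators are regarded as a Euclidean space with the norm $\|\cdot\|_2$.

Now form the Gram operator $\Gamma=\sum_{x,x'}\ket x\bra{x'}\otimes A_x^{1/2}A_{x'}^{1/2}$.
When $\bA$ is an ensemble of states, $\Gamma$ is, up to complex conjugation, the state of the systems which purify $A$.
The $(x,x')$ block of $\Gamma^{\beta+iy}$ is $A_x^{1/2}A^{\gamma+iy}A_{x'}^{1/2}$.
Thus for real-valued $g$ and $\hat g=\sum_xg(x)\ketbra x\otimes\id$,
\begin{equation}
\label{eq:skew}
V_y(\bA,g)=\big\|[\hat g,\Gamma^{\beta+iy}]\big\|_2^2\,.
\end{equation}
In particular, $V$ is twice the skew information of $\Gamma^{1+s}$.
This representation yields the following properties, shown in Appendix~\ref{sec:gram}.

\begin{lemma}
\label{lem:gram}
Let $|s|\leq\tfrac12$ and $L\geq1$.
\begin{enumerate}
\item[(a)] $V_y(\bA,g)\leq(1+16y^2)\,V(\bA,g)$.
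\item[(b)] If $A'_x=K_x^2A_x$, where $K_x$ commutes with $A_x$ and $L^{-1}\id\leq K_x\leq L\id$, then $V(\bA',g)\leq2^{12}L^4\,V(\bA,g)$.
\item[(c)] Let $g$ be real-valued, $s\neq0$, and $f(\kappa)=\tr[(\sum_x(1+\kappa g(x))^\alpha A_x)^{1+s}]$.
There is a constant $C_L$, depending only on $L$, such that whenever all $1+\kappa g(x)$ lie in $[L^{-1},L]$,
\begin{equation}
C_L^{-1}\,V(\bA,g)\leq-\tfrac1sf''(\kappa)\leq C_L\,V(\bA,g)\,.
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{A logarithmic Sobolev inequality}
Let $\rho=\varphi_1\otimes\cdots\otimes\varphi_n$ be a product state on $B^n$.
On the Hilbert-Schmidt space of operators, let $\Pi_i$ be the orthogonal projection onto operators of the form $\xi'\otimes\varphi_i^{1/2}$, where $\xi'$ acts on the systems other than the $i$th.
Define
\begin{equation}
\cE_\rho(\xi)=\sum_{i=1}^n\|\xi-\Pi_i\xi\|_2^2\,.
\end{equation}
We need the following variant of the inequality of \cite{tpk}, in which $\xi$ need not be positive.
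A proof is included in Appendix~\ref{sec:lsi}.

\begin{lemma}
\label{lem:lsi}
If $\varphi_i\geq\mu\id$ for all $i$, with $\mu>0$, and $\|\xi\|_2=1$, then $D(\xi\xi^*,\rho)$ and $D(\xi^*\xi,\rho)$ are both at most $\log(16|B|^4/\mu)\,\cE_\rho(\xi)$.
\end{lemma}

\section{Main result: A sharp threshold for every code}
\label{sec:main}
The argument applies to any finite family of product states $\bigotimes_{i=1}^n\varphi_i(x)$ on $B^n$, indexed by $x\in\cC$ with $|\cC|\geq2$.
The role of the minimum distance is played by
\begin{equation}
d_2=\min_{x\neq x'}\sum_{i=1}^n\|\varphi_i(x)-\varphi_i(x')\|_2^2\,.
\end{equation}
Fix states $\tau_1,\dots,\tau_n$ on $B$.
For $t\in[0,1]$, let $\eps(t)$ be the optimal maximal error probability of the family
\begin{equation}
\rho_t(x)=\bigotimes_{i=1}^n\big((1-t)\varphi_i(x)+t\tau_i\big)\,.
\end{equation}

\begin{theorem}
\label{thm:main}
There is an absolute constant $c_0>0$ with the following property.
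If $\delta\in(0,1]$ and $\mu>0$ are such that $(1-\delta)\varphi_i(x)+\delta\tau_i\geq\mu\id$ for all $i$ and $x$, then
\begin{equation}
\label{eq:main}
\eps(0)\leq\frac{\eps(\delta)}{1-\eps(\delta)}\;e^{1-c_0\mu^{14}\delta^2d_2}\,.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $d_2>0$, since $\eps(0)\leq\eps(\delta)$.
Write $Q(s,t)$ and $H(s,t)$ for the quantities associated with the states $\rho_t(x)$ and a prior $P$, and let $H^\star(s,t)=\max_PH(s,t)$.
Whenever a prior is fixed, indices of zero probability are omitted.
Let $O(s,t)=\sum_{x\neq x'}w(x,x')$ be the off-diagonal weight for the family $\bM$.
By \eqref{eq:marginals},
\begin{equation}
\label{eq:off}
O(s,t)\geq Q(s,t)-1\,.
\end{equation}
The theorem rests on two differential inequalities.

\begin{lemma}
\label{lem:diff}
Under the assumptions of the theorem, let $a=a_0\mu^7$, where $a_0\in(0,1]$ is a suitable absolute constant.
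For $\delta/4\leq t<\delta$, $|s|\leq\tfrac12$, and every prior,
\begin{equation}
\label{eq:distance}
\partial_tH\geq a\,(1-t)^2\,d_2\,O/Q\,.
\end{equation}
If moreover $s\neq0$ and the prior maximizes $H(s,t)$, then
\begin{equation}
\label{eq:order}
\partial_tH\geq a\,\partial_sH\,.
\end{equation}
All derivatives are taken with the prior held fixed.
\end{lemma}

Its proof is the subject of the next section.
We use it on three successive intervals of length $\delta/4$, going down from $t=\delta$.

On the first interval we move the order across one.
Let $s_0=a\delta/8$ and $s(t)=s_0-a(t-\tfrac34\delta)$, so that $s(\delta)=-s_0$.
The functions $Q$, $\partial_sQ$, and $\partial_tQ$ are jointly continuous in $(s,t,P)$, also at the boundary of the simplex of priors, and $Q(0,t)=1$.
Hence $t\mapsto H^\star(s(t),t)$ is continuous, and it is locally Lipschitz away from the single point where $s(t)=0$.
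Wherever it is differentiable, its derivative agrees with that of $H(s(t),t)$ at a maximizing prior, which is nonnegative by \eqref{eq:order}.
Therefore
\begin{equation}
\label{eq:crossing}
H^\star(s_0,\tfrac34\delta)\leq H^\star(-s_0,\delta)\,.
\end{equation}

Now fix any prior, and let $b=ad_2/16$ and $u=s_0b\delta/4=a^2\delta^2d_2/512$.
For $\tfrac14\delta\leq t\leq\tfrac34\delta$, \eqref{eq:distance} gives $\partial_tH\geq bO/Q$.
On the second interval take $s=s_0$.
Then $\partial_tQ=s_0Q\,\partial_tH\geq s_0b\,(Q-1)$ by \eqref{eq:off}, so that
\begin{equation}
\label{eq:decay}
Q(s_0,\tfrac12\delta)-1\leq e^{-u}\big(Q(s_0,\tfrac34\delta)-1\big)\,.
\end{equation}
On the third interval take $s=0$.
Here $Q=1$, and $O(0,t)$ is the error probability of the pretty good measurement, which is at least the optimal error probability $\Pe$ at $t=0$.
Integrating from $\delta/4$ to $\delta/2$,
\begin{equation}
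\label{eq:last}
\tfrac14b\delta\,\Pe\leq H(0,\tfrac12\delta)\leq H(s_0,\tfrac12\delta)\leq\tfrac1{s_0}\big(Q(s_0,\tfrac12\delta)-1\big)\,.
\end{equation}
Combining \eqref{eq:crossing}, \eqref{eq:decay}, and \eqref{eq:last}, and maximizing over the prior, we find
\begin{equation}
\label{eq:renyiform}
\eps(0)\leq\frac{e^{-u}}u\big(e^{s_0H^\star(-s_0,\delta)}-1\big)\,.
\end{equation}
By \eqref{eq:guess}, $e^{s_0H^\star(-s_0,\delta)}\leq1/(1-\eps(\delta))$.
This gives \eqref{eq:main} with $c_0=a_0^2/512$ when $u\geq1$.
When $u<1$, it follows from $\eps(0)\leq\eps(\delta)$.
\end{proof}

To obtain \eqref{eq:intro}, let $\kappa_W=\min_{a\neq a'}\|\varphi(a)-\varphi(a')\|_2^2$.
Apply the theorem to the codeword states of $W_t$, with $\tau_i=\id/|B|$ and $\delta=(t'-t)/(1-t)$.
Since $d_2\geq(1-t)^2\kappa_Wd$, we have the following.

\begin{corollary}
\label{cor:threshold}
Let $W$ be a CQ channel with distinct outputs.
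For every code of minimum Hamming distance $d$ and all $0\leq t<t'\leq1$, inequality \eqref{eq:intro} holds with $c=c_0\mu^{14}\kappa_W$, where $\mu\geq t'/|B|$ is the smallest eigenvalue of the outputs of $W_{t'}$.
In particular, if $\eps(t^\star)=\tfrac12$ for some $t^\star>0$, and $c$ is evaluated at $t'=t^\star$, then
\begin{equation}
\eps(t)\leq e^{1-c(t^\star-t)^2d}\quad\text{for }t\leq t^\star\,,\qquad
1-\eps(t)\leq2e^{1-c(t-t^\star)^2d}\quad\text{for }t\geq t^\star\,.
\end{equation}
\end{corollary}

The form of the exponent cannot be improved, even for a binary symmetric channel $W$.
At the rate $C(W_{2\delta})$, where $C$ denotes capacity, random linear codes have distance proportional to $n$ and vanishing error on $W_\delta$, while the sphere-packing bound limits their exponent on $W$ to $O(\delta^2)$.
No effort has been made to optimize the power of $\mu$.

Note also that \eqref{eq:crossing} makes no reference to the distance.
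Together with data processing, it shows that for any code and any prior the equivocation at $t=0$ is at most $s_0^{-1}\log\frac1{1-\eps(\delta)}$.
Unlike Fano's inequality, this bound does not depend on the number of messages.

\section{The two differential inequalities}
\label{sec:lemma}
We now prove Lemma~\ref{lem:diff}.
For a fixed prior $H$ is smooth in $(s,t)$, so it suffices to treat $s\neq0$.
Fix $t\in[\delta/4,\delta)$, and in this section write $\rho(x)=\bigotimes_i\varphi_i(x)$ for the states at noise level $t$.
Each factor dominates $t/\delta$ times its value at level $\delta$, so $\varphi_i(x)\geq\tfrac14\mu\id$.
Also $|B|\leq1/\mu$.
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

For a given site $i$, factor
\begin{equation}
M_x=N_x\otimes R_x\,,\qquad R_x=\varphi_i(x)^\alpha\,,\qquad N=\sum_xN_x\,.
\end{equation}
Then $Q_i=\tr[N^{1+s}]$ is the value of $Q$ after site $i$ is discarded.
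Set
\begin{equation}
v_i=V(\bN,\varphi_i)\,,\qquad v=\frac1Q\sum_{i=1}^nv_i\,.
\end{equation}
Informally, $v_i$ is the tilted squared error in estimating the $i$th symbol from all the other sites.
We will show that
\begin{equation}
\label{eq:three}
\partial_tH\gtrsim\mu^2v\,,\qquad v\gtrsim\mu^5(1-t)^2d_2\,O/Q\,,\qquad\partial_sH\lesssim\mu^{-5}v\,,
\end{equation}
the last for a maximizing prior.
The lemma follows at once from these three bounds.

\subsection{The derivative in the noise}
Let $T$ be a Hermitian operator on $B$ with $\|T\|_2=1$, and let $g(x)=\tr[T\varphi_i(x)]\in[-1,1]$.
Replace site $i$ by the outcome of the measurement with elements $\tfrac12(\id\pm\tfrac12T)$.
This changes $Q$ to $\tfrac12(f(\tfrac12)+f(-\tfrac12))$, where $f$ is the function of Lemma~\ref{lem:gram}(c) for the family $\bN$.
Since $f(0)=Q_i$, data processing and Taylor's formula give
\begin{equation}
\frac{Q_i-Q}s\geq-\frac1{2s}\int_{-1/2}^{1/2}\big(\tfrac12-|\kappa|\big)f''(\kappa)\,d\kappa\gtrsim V(\bN,g)\,.
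\end{equation}
Averaging over an orthonormal basis of the $|B|^2$-dimensional space of such $T$, we obtain
\begin{equation}
\label{eq:gain}
\frac{Q_i-Q}s\gtrsim\frac{v_i}{|B|^2}\,.
\end{equation}

The states at level $t+h$ arise from those at level $t$ by erasing each site independently with probability $h/(1-t)$, preparing $\tau_i$ at the erased sites, and discarding the erasure flags.
Before the flags are discarded, $Q$ is the average over erasure patterns, and discarding them cannot decrease $Q/s$.
Letting $h\to0$ gives $\partial_tQ/s\geq\sum_i(Q_i-Q)/s$.
As $\partial_tH=\partial_tQ/(sQ)$, the first bound in \eqref{eq:three} follows from \eqref{eq:gain}.

\subsection{The minimum distance}
Apply Lemma~\ref{lem:gram}(b) to the family $(N_x\otimes\id)$ with $K_x=\id\otimes R_x^{1/2}$ and $L=4/\mu$.
The identity factor multiplies $V$ by $|B|$, so $V(\bM,\varphi_i)\lesssim\mu^{-5}v_i$.
The weights $w$ of the family $\bM$ do not depend on $i$, and therefore
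\begin{equation}
\sum_iV(\bM,\varphi_i)=\sum_{x\neq x'}w(x,x')\sum_i\|\varphi_i(x)-\varphi_i(x')\|_2^2\geq(1-t)^2d_2\,O\,.
\end{equation}
This is the second bound in \eqref{eq:three}.

\subsection{The derivative in the order}
Define $\xi_x=M^{s/2}M_x^{1/2}$, along with the tilted prior and states
\begin{equation}
P'(x)=\frac{\|\xi_x\|_2^2}Q=\frac{\tr[M^sM_x]}Q\,,\qquad
\sigma_x=\frac{\xi_x\xi_x^*}{\|\xi_x\|_2^2}\,,\qquad
\sigma_x'=\frac{\xi_x^*\xi_x}{\|\xi_x\|_2^2}\,.
\end{equation}
Since $\partial_sM_x=-\alpha M_x\log M_x$, we have $\partial_sQ=\tr[M^{1+s}\log M]-\sum_x\tr[M^sM_x\log M_x]$, and hence
\begin{equation}
\label{eq:sderivative}
s^2\partial_sH=\sum_xP'(x)\big(s\tr[\sigma_x\log M]-s\tr[\sigma_x'\log M_x]\big)-\log Q\,.
\end{equation}
The Gibbs variational principle and the Golden-Thompson inequality imply
\begin{equation}
S(\sigma_x)+\tr[\sigma_x(s\log M+\log M_x)]\leq\log\tr[M^sM_x]=\log\big(P'(x)Q\big)\,.
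\end{equation}
Use this to eliminate $\log M$ from \eqref{eq:sderivative}.
Because $S(\sigma_x)=S(\sigma_x')$, $\log M_x=\alpha\log(P(x)\rho(x))$, and $s\alpha=1-\alpha$, the result is
\begin{equation}
s^2\partial_sH\leq D(P',P)+\sum_xP'(x)\big(\alpha D(\sigma_x,\rho(x))+(1-\alpha)D(\sigma_x',\rho(x))\big)\,.
\end{equation}
Now $P(x)\,\partial Q/\partial P(x)=P'(x)Q$.
At a maximizing prior the partial derivatives $\partial Q/\partial P(x)$ agree on the support, so $P'=P$ and the first term vanishes.
Lemma~\ref{lem:lsi} applies to the others, giving
\begin{equation}
\label{eq:afterlsi}
s^2\partial_sH\lesssim\frac1{\mu Q}\sum_x\cE_{\rho(x)}(\xi_x)\,.
\end{equation}

It remains to bound the contribution of site $i$ to the sum on the right.
Put $Y_x=N\otimes R_x$.
The operator $Y_x^{s/2}M_x^{1/2}=N^{s/2}N_x^{1/2}\otimes\varphi_i(x)^{1/2}$ lies in the range of the projection $\Pi_i$ belonging to $\rho(x)$.
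So the contribution is at most
\begin{equation}
e_i=\sum_x\big\|(M^{s/2}-Y_x^{s/2})M_x^{1/2}\big\|_2^2\,.
\end{equation}
We extract a factor of $s$ by means of an integral representation.
The probability density $p(y)=\frac\pi2\cosh^{-2}(\pi y)$ has Fourier transform $\int p(y)e^{iy\ell}dy=\ell/(2\sinh\frac\ell2)$.
For $|r|\leq\tfrac14$, replacing $p(y)$ by $p(y+ir)$ multiplies the transform by $e^{r\ell}$, and $|p(y+ir)|\leq2p(y)$.
Integrating over $r$ from $0$ to $s/2$ gives
\begin{equation}
\frac{e^{s\ell/2}-1}{2\sinh(\ell/2)}=\int k(y)\,e^{iy\ell}\,dy\,,\qquad|k(y)|\leq|s|\,p(y)\,.
\end{equation}
Take $\ell$ to be the logarithm of the ratio of an eigenvalue of $M$ to one of $Y_x$.
Comparing both sides between the corresponding spectral projections shows that
\begin{equation}
\label{eq:representation}
M^{s/2}-Y_x^{s/2}=\int k(y)\,M^{-1/2+iy}(M-Y_x)\,Y_x^{\gamma-iy}\,dy\,.
\end{equation}
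Since $M-Y_x=\sum_{x'}N_{x'}\otimes(R_{x'}-R_x)$ and $M=\sum_{x'}N_{x'}\otimes R_{x'}$, the operator Schwarz inequality $(\sum_jT_j)^*(\sum_jA_j)^{-1}(\sum_jT_j)\leq\sum_jT_j^*A_j^{-1}T_j$ of \cite{liebruskai} yields
\begin{equation}
\label{eq:schwarz}
(M-Y_x)M^{-1}(M-Y_x)\leq\sum_{x'}N_{x'}\otimes(R_{x'}-R_x)R_{x'}^{-1}(R_{x'}-R_x)\,.
\end{equation}
By \eqref{eq:representation}, Jensen's inequality, and then \eqref{eq:schwarz},
\begin{subequations}
\begin{align}
e_i&\leq s^2\int p(y)\sum_x\big\|M^{-1/2}(M-Y_x)Y_x^{\gamma-iy}M_x^{1/2}\big\|_2^2\,dy\\
&\leq s^2\int p(y)\sum_{x,x'}w_y(x,x')\,\tr\big[R_x^s(R_{x'}-R_x)R_{x'}^{-1}(R_{x'}-R_x)\big]\,dy\,,
\end{align}
\end{subequations}
where $w_y$ belongs to the family $\bN$.
As $\tfrac23\leq\alpha\leq2$, we have $\|R_x^s\|_\infty\lesssim\mu^{-1}$ and $\|R_{x'}^{-1}\|_\infty\lesssim\mu^{-2}$.
The power function with exponent $\alpha$ has Lipschitz constant $\lesssim\mu^{-1/3}$ on $[\mu/4,1]$, and this constant carries over to the Hilbert-Schmidt norm.
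Thus the last trace is $\lesssim\mu^{-4}\|\varphi_i(x)-\varphi_i(x')\|_2^2$, and Lemma~\ref{lem:gram}(a) gives
\begin{equation}
e_i\lesssim s^2\mu^{-4}\int p(y)\,V_y(\bN,\varphi_i)\,dy\lesssim s^2\mu^{-4}v_i\,.
\end{equation}
Inserting this into \eqref{eq:afterlsi} establishes the third bound in \eqref{eq:three}, and with it Lemma~\ref{lem:diff}.

\section{Consequences for coding and privacy amplification}
\label{sec:consequences}
\subsection{Erasures and nearby channels}
For channels of full rank we can weaken the hypothesis of Corollary~\ref{cor:threshold} and strengthen its conclusion.
Let $W^\delta$ be the channel $W$ followed by a flagged erasure of probability $\delta$.
It can be degraded to $W_\delta$.
Write $\eps(W)$ for the optimal maximal error probability of a given code on $W$.

\begin{theorem}
\label{thm:robust}
Let $W$ have distinct, positive definite outputs $\varphi(a)$.
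There is a constant $c>0$, depending only on $W$, such that for every code of minimum distance $d$, every $\delta\in(0,1)$, and every channel $W'$ whose outputs satisfy $\|\varphi'(a)-\varphi(a)\|_\infty\leq c\delta$,
\begin{equation}
\eps(W')\,\big(1-\eps(W^\delta)\big)\leq e^{1-c\delta^2d}\,.
\end{equation}
\end{theorem}

\begin{proof}
Let $q$ be the size of the alphabet and $\mu$ the smallest eigenvalue of the outputs.
Fix $0<|s|\leq\tfrac12$ and positive definite operators $N_a$, indexed by some or all of the letters, with sum $N$.
For a channel $U$ with outputs $U(a)$ define
\begin{equation}
J(U)=\frac1s\Big(\tr[N^{1+s}]-\tr\Big[\Big(\sum_aN_a\otimes U(a)^\alpha\Big)^{1+s}\Big]\Big)\,.
\end{equation}
By data processing and the rule for flags, $J$ is nonnegative, convex, and nonincreasing under degradation, and $J(W^\delta)=(1-\delta)J(W)$.
With $O$ the off-diagonal weight of $\bN$, the derivation of \eqref{eq:gain} shows that $J(W)\gtrsim\kappa_WO/|B|^2$.

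For a reverse bound, suppose $U(a)\geq\eta\id$ for all $a$, where $\eta=\mu/2$, and let $\bar U$ be the average output.
Then $U$ is obtained from the classical channel with transition probabilities $(1-\eta)\delta_{ab}+\eta/q$ by preparing $(U(b)-\eta\bar U)/(1-\eta)$ on output $b$.
Write these probabilities as $(1+g_b(a))/q$, and let $f_b$ be the function of Lemma~\ref{lem:gram}(c) for $g_b$.
Since $\sum_bg_b=0$, also $\sum_bf_b'(0)=0$, and so
\begin{equation}
J(U)\leq\frac1{qs}\sum_b\big(f_b(0)-f_b(1)\big)=-\frac1{qs}\sum_b\int_0^1(1-\kappa)f_b''(\kappa)\,d\kappa\,.
\end{equation}
Here $1+\kappa g_b(a)\in[\eta,q]$ and $V(\bN,g_b)\leq q^2O$.
Hence $J(U)\leq KJ(W)$ for a constant $K$ depending only on $W$.

Now let $W''$ have outputs within $r>0$ of those of $W$ in operator norm.
The channel $U=W-\frac\eta r(W''-W)$ has outputs at least $\eta\id$, and $W=\frac\eta{\eta+r}W''+\frac r{\eta+r}U$.
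Convexity gives $J(W'')\geq(1-Kr/\eta)J(W)$.
Thus $J(W'')\geq J(W^\delta)$ if $r\leq\eta\delta/K$.
This holds for every choice of the $N_a$, so we may replace $W^\delta$ by $W''$ one site at a time without increasing $Q/s$.
For every code and prior, therefore, $H(s)$ on $W''$ is at most $H(s)$ on $W^\delta$.

Choose $c_1\leq\eta/(2K)$ so small that every channel within $c_1$ of $W$ has outputs at least $\eta\id$ and separation at least $\kappa_W/2$.
Given $W'$ within $c_1\delta$ of $W$, take $W''=W'_{c_1\delta}$, which is within $2c_1\delta$ of $W$.
Apply \eqref{eq:renyiform} to $W'$ with noise increment $c_1\delta$.
By the comparison just made and \eqref{eq:guess}, $\eps(W')(1-\eps(W^\delta))\leq e^{-u}/u$, where $u\geq\tfrac12c_0\eta^{14}c_1^2\kappa_W\delta^2d$.
The left side is also at most one, and hence at most $e^{1-u}$.
\end{proof}

\subsection{Error exponents from weak capacity achievement}
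For a linear code on a symmetric channel, $1-\eps=\Pg\geq e^{-H(X|B^n)}$ with $X$ a uniformly random codeword, since the min-entropy is at most the von Neumann entropy.
It is therefore enough that the equivocation at the higher noise level be small compared to $d$.

\begin{corollary}
Let $W$ be a symmetric channel with distinct, positive definite outputs.
Let $0<R<C(W)$ and choose $\delta$ so that $C(W_\delta)=R$.
Suppose a sequence of linear codes of rate tending to $R$ and minimum distance at least $\zeta n$ has equivocation $o(n)$ on $W_\delta$.
Then their error probabilities on $W$ satisfy
\begin{equation}
\liminf_{n\to\infty}\big[-\tfrac1n\log\Pe\big]\geq c\,\zeta\,\big(C(W)-R\big)^2\,,
\end{equation}
where $c>0$ depends only on $W$.
\end{corollary}

\begin{proof}
Corollary~\ref{cor:threshold} gives $\Pe\leq e^{o(n)-c'\delta^2\zeta n}$, with $c'$ depending only on $W$.
The entropy is Lipschitz on states bounded below by $\mu\id$, so $C(W)-C(W_\delta)=O(\delta)$.
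\end{proof}

For channels of nonzero dispersion this is the same order in $C(W)-R$ as the optimal exponent of \cite{renes,liyang,dalai}, though with a smaller constant.

\subsection{Privacy amplification with a fixed extractor}
Let $q$ be prime and let $\psi_{XE}=\sum_{x\in\df_q}\ketbra x\otimes\theta(x)$ be a CQ state, with subnormalized $\theta(x)$.
A $k\times n$ matrix $G$ of rank $k$ extracts the key $K=GX^n$ from $n$ copies.
Its distance $d$ is the minimum distance of the code generated by its rows.
With $\pi$ the uniform state, we measure secrecy by
\begin{equation}
F(\psi)=\max_{\sigma}\big\|\psi_{KE^n}^{1/2}(\pi_K\otimes\sigma_{E^n})^{1/2}\big\|_1^2\,.
\end{equation}
Let $\Gamma$ be the Gram operator of the family $(\theta(x))$, regarded as a state on the support of $\psi_{XE}$, and let $U=\sum_xe^{2\pi ix/q}\ketbra x$.
The duality relation in \cite[Sections 2.3 and 5]{renes}, see also \cite{renesdual}, states that $F(\psi)$ equals the guessing probability of the code generated by $G$ on the symmetric channel $z\mapsto U^z\Gamma U^{-z}$.

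\begin{corollary}
\label{cor:pa}
Suppose that the $\theta(x)$ are not mutually orthogonal, and let $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $\psi'$ be the source in which the adversary also receives a pure state $\ket{e_x}$, with $\braket{e_x|e_{x'}}=1-\delta$ for $x\neq x'$.
There is $c>0$, depending only on $\psi$ and $\delta$, such that every linear extractor of distance $d$ satisfies $1-F(\psi)\leq e^{1-cd}/F(\psi')$.
\item[(b)] Suppose in addition that the supports of the $\theta(x)$ are linearly independent.
Let $\psi'$ be the source in which the adversary is also told $x$ with probability $\delta$.
There is $c>0$, depending only on $\psi$, such that every linear extractor of distance $d$ satisfies $1-F(\psi)\leq e^{1-c\delta^2d}/F(\psi')$.
\end{enumerate}
\end{corollary}

\begin{proof}
Some off-diagonal block of $\Gamma$ is nonzero and $q$ is prime, so the dual channel has distinct outputs.
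In (a), the additional states multiply the off-diagonal blocks by $1-\delta$.
This changes $\Gamma$ to $(1-\delta)\Gamma+\delta\psi_{XE}$, which is positive definite on the support of $\psi_{XE}$.
Since $\psi_{XE}$ commutes with $U$, Theorem~\ref{thm:main} applies with $\tau_i=\psi_{XE}$.
In (b), linear independence means that $\Gamma$ is itself positive definite.
Revealing $x$ changes it to $(1-\delta)\Gamma\oplus\delta\psi_{XE}$, which amounts to a flagged erasure of the dual channel, so Theorem~\ref{thm:robust} applies.
\end{proof}

Since $-\log F(\psi')\leq D(\psi'_{KE^n},\pi_K\otimes\psi'_{E^n})$, a leakage of $o(d)$ to the stronger adversary suffices for $1-F(\psi)\leq e^{-\Omega(d)}$.
For extractors of linear distance, weak secrecy in the sense of leakage $o(n)$ thus implies exponential secrecy against the original adversary.

\subsection{Classical side information and pure state channels}
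For a pure state channel the natural parameter is the overlap of the outputs, and varying it never produces states of full rank.
Here it pays to use duality in the other direction, because the dual problem is classical.
Let $P$ be a distribution of $(X,Y)$ with $X\in\df_q$, let $R=\pi\times P_Y$, and let $P_\delta=(1-\delta)P+\delta R$.
Denote by $\bar F(\delta)$ the squared fidelity between the distribution of $(K,Y^n)$ under $P_\delta^n$ and the ideal $\pi_K\times P_Y^n$.

\begin{theorem}
\label{thm:classical}
For every linear extractor of distance $d$ and every $\delta\in(0,1]$,
\begin{equation}
\big(1-\bar F(\delta)\big)\,\bar F(0)\leq3e^{-\delta^2d/(8q)}\,.
\end{equation}
\end{theorem}

\begin{proof}
In the manner of \cite{lvv}, we use the reverse hypercontractive inequality of Mossel, Oleszkiewicz, and Sen~\cite{mos}.
It states that $\Psi=((1-\vartheta)\mathrm{id}+\vartheta\E_P)^{\otimes n}$ satisfies $\|\Psi h\|_{L^{r'}(P^n)}\geq\|h\|_{L^r(P^n)}$ for all $h>0$, provided $r'<r<1$ and $1-\vartheta\leq\frac{1-r}{1-r'}$.
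Expectations below are over the $n$-fold products.

Let $T_\eta=((1-\eta)\mathrm{id}+\eta\E_R)^{\otimes n}$.
Let $f_\eta$ be the density of $P_\eta^n$ relative to $R^n$, averaged over translations of $x^n$ by $\ker G$.
Then $\bar F(\eta)=(\E_R\sqrt{f_\eta})^2$, and $f_\eta=T_\eta f_0$ because $T_\eta$ commutes with translations.
Take $\eta=\delta/2$, $\vartheta=\eta/q$, and $s=\vartheta/2$.
Since $\vartheta P\leq\eta R$, we can factor $T_\eta=\Psi\Phi$ with the Markov operator
\begin{equation}
\Phi=\Big(\tfrac{1-\eta}{1-\vartheta}\,\mathrm{id}+\eta\,\E_R-\vartheta\tfrac{1-\eta}{1-\vartheta}\,\E_P\Big)^{\otimes n}\,,
\end{equation}
which satisfies $\E_P\Phi=\E_{P_\eta}$.
Put $h=T_\eta f_\eta$, which is invariant under $\ker G$ and has $\E_Rh=1$.
Reverse hypercontractivity with $r=-r'=s$, followed by Jensen's inequality, gives
\begin{equation}
\big(\E_Ph^{-s}\big)^{-1}\geq\E_P(\Phi f_\eta)^s\geq\E_{P_\eta}f_\eta^s=\E_Rf_\eta^{1+s}\,.
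\end{equation}
By Cauchy-Schwarz, $\bar F(0)\leq\E_R[f_0h^{-s}]\,\E_R[h^s]\leq\E_Ph^{-s}$.
Hence $\E_Rf_\eta^{1+s}\leq1/\bar F(0)$.

If $g$ is invariant under $\ker G$ and $\bar g$ is its average over $x^n$, then the Fourier expansion of $g-\bar g$ in $x^n$ involves only nonzero words of the row space of $G$.
These have weight at least $d$, so $\|T_\eta(g-\bar g)\|_{L^2(R^n)}\leq(1-\eta)^d\|g\|_{L^2(R^n)}$.
Split $f_\eta$ according to whether or not it exceeds $\lambda=e^{\eta d}$.
Apply the $L^2$ bound to the lower part and the contractivity of $T_\eta$ in $L^1$ to the upper part.
As $\bar f_\eta=1$ and $1-\delta\leq(1-\eta)^2$,
\begin{equation}
\E_R|f_\delta-1|\leq\E_R|T_\eta f_\eta-1|\leq e^{-\eta d}\lambda^{1/2}+2\lambda^{-s}\,\E_Rf_\eta^{1+s}\leq3e^{-s\eta d}/\bar F(0)\,.
\end{equation}
Finally, $1-\bar F(\delta)\leq\E_R|f_\delta-1|$ and $s\eta=\delta^2/(8q)$.
\end{proof}

When $Y$ is trivial this is a statement about cutoff for a random walk on $\df_q^k$, close in spirit to \cite{salez}.
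Then $\bar F=F$, and the dual channel has the pure outputs $\sum_x\sqrt{P(x)}\,e^{2\pi ixz/q}\ket x$.
Passing from $P$ to $P_\delta$ multiplies their overlaps by $1-\delta$.
So if a linear code of distance $d$ has guessing probability $\Pg$ on such a channel, its error probability after the overlaps are reduced in this way is at most $3e^{-\delta^2d/(8q)}/\Pg$.
This covers, for instance, binary phase-shift keying of coherent states as the energy is varied.

\section{Discussion}
We have seen that exponential reliability on CQ channels does not depend on choosing the code at random.
Under depolarizing noise, any code whose threshold is bounded away from zero has an error probability below that threshold which is exponentially small in its minimum distance.
For linear codes, duality carries this over to the secrecy of the associated extractor.

The results have definite limits.
The constant in Theorem~\ref{thm:main} is far from optimal and degenerates as the smallest output eigenvalue tends to zero, so families of rank-deficient channels are covered only in special cases such as Theorem~\ref{thm:classical}.
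Extending the latter to arbitrary quantum side information would enlarge this class considerably.
The proof also requires each message to be encoded in a product state.
It does not apply to messages encoded in cosets, and so it leaves open the sharpness of thresholds for degenerate quantum codes.

\appendix

\section{Properties of the skew information}
\label{sec:gram}
Here we prove Lemma~\ref{lem:gram}.
By summing over coordinates, we may take $g$ to be real-valued.
Let $\lambda_j\geq0$ be the eigenvalues of $\Gamma$ and $\hat g_{jk}$ the matrix elements of $\hat g$ in an eigenbasis.
Then \eqref{eq:skew} reads
\begin{equation}
\label{eq:spectral}
V_y(\bA,g)=\sum_{j,k}|\hat g_{jk}|^2\,\big|\lambda_j^{\beta+iy}-\lambda_k^{\beta+iy}\big|^2\,.
\end{equation}
Integrating the derivative of the power function shows $|\lambda_j^{\beta+iy}-\lambda_k^{\beta+iy}|\leq\beta^{-1}|\beta+iy|\,|\lambda_j^\beta-\lambda_k^\beta|$.
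As $\beta\geq\tfrac14$, this gives (a).

For (b), define
\begin{equation}
I(\Gamma)=\int_0^\infty u^{s+2}\,\big\|[\hat g,(\Gamma+u)^{-1}]\big\|_2^2\,du
=\sum_{j,k}|\hat g_{jk}|^2\int_0^\infty\frac{u^{s+2}(\lambda_j-\lambda_k)^2}{(\lambda_j+u)^2(\lambda_k+u)^2}\,du\,.
\end{equation}
We compare this with \eqref{eq:spectral} term by term.
Both terms are homogeneous of degree $1+s$, so let $\lambda_j=1$ and $\lambda_k=\lambda\in[0,1]$.
The integral divided by $(1-\lambda)^2$ lies between $\int_0^\infty u^{s+2}(1+u)^{-4}du\geq\tfrac18$ and $\int_0^\infty u^s(1+u)^{-2}du\leq2$, while $\tfrac14(1-\lambda)\leq1-\lambda^\beta\leq1-\lambda$.
Thus
\begin{equation}
\label{eq:IV}
\tfrac18V(\bA,g)\leq I(\Gamma)\leq32\,V(\bA,g)\,.
\end{equation}
The Gram operator of $\bA'$ is $\Gamma'=K\Gamma K$, where $K=\sum_x\ketbra x\otimes K_x$ commutes with $\hat g$.
Consequently $[\hat g,(\Gamma'+u)^{-1}]=T\,[\hat g,(\Gamma+u)^{-1}]\,T^*$ for
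\begin{equation}
T=(\Gamma'+u)^{-1}K(\Gamma+u)=(\Gamma'+u)^{-1}\Gamma'K^{-1}+u(\Gamma'+u)^{-1}K\,.
\end{equation}
Since $\|T\|_\infty\leq2L$, we have $I(\Gamma')\leq16L^4I(\Gamma)$, and (b) follows from \eqref{eq:IV}.

For (c), put $A_x'=(1+\kappa g(x))^\alpha A_x$, $h(x)=g(x)/(1+\kappa g(x))$, and $X=\sum_xh(x)A_x'$.
Now let $\lambda_j>0$ be the eigenvalues of $A'=\sum_xA_x'$, which are the nonzero eigenvalues of $\Gamma'$.
In corresponding eigenbases, $X_{jk}=\sqrt{\lambda_j\lambda_k}\,\hat h_{jk}$.
Differentiating twice, and writing $\ell_{jk}=\log(\lambda_j/\lambda_k)$, we find
\begin{subequations}
\begin{align}
-\frac{f''(\kappa)}{s\alpha}
&=\sum_xh(x)^2\tr[A_x'A'^s]-\sum_{j,k}|X_{jk}|^2\,\frac{\lambda_j^s-\lambda_k^s}{s(\lambda_j-\lambda_k)}\\
&=\tfrac12V(\bA',h)+\sum_{j,k}|\hat h_{jk}|^2(\lambda_j\lambda_k)^\beta\Big(1-\frac{\sinh(s\ell_{jk}/2)}{s\sinh(\ell_{jk}/2)}\Big)\,,
\end{align}
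\end{subequations}
with the usual limits at equal eigenvalues.
The second line uses \eqref{eq:marginals} and $\tr[XA'^\gamma XA'^\gamma]=\sum_{x,x'}w(x,x')h(x)h(x')$.
The last bracket lies between $0$ and $\ell_{jk}^2/24$, whereas $(\lambda_j^\beta-\lambda_k^\beta)^2\geq(\lambda_j\lambda_k)^\beta\ell_{jk}^2/16$.
By \eqref{eq:spectral}, then,
\begin{equation}
\tfrac12V(\bA',h)\leq-\frac{f''(\kappa)}{s\alpha}\leq\tfrac76V(\bA',h)\,.
\end{equation}
Finally, $|h(x)-h(x')|$ is within a factor $L^2$ of $|g(x)-g(x')|$, and (b) compares $\bA'$ with $\bA$ in both directions.

\section{Proof of the logarithmic Sobolev inequality}
\label{sec:lsi}
As in \cite{tpk}, we obtain Lemma~\ref{lem:lsi} by interpolation from a bound between the $2$-norm and the $4$-norm.
Let $\cN=\sum_i(\mathrm{id}-\Pi_i)$ and $\lambda=\mu^{1/4}/(2|B|)$.
We claim that for every $\xi$,
\begin{equation}
\label{eq:bonami}
\big\|(\lambda^{\cN}\xi)\,\rho^{-1/4}\big\|_4\leq\|\xi\|_2\,.
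\end{equation}
The proof is Bonami's induction on $n$, the case $n=0$ being trivial.
Expand $\xi=\sum_j\xi_j\otimes e_j$ in an orthonormal operator basis on the last site, with $e_0=\varphi_n^{1/2}$.
Let $\eta_j$ be the image of $\xi_j$ under the map in \eqref{eq:bonami} for the first $n-1$ sites.
The operator on the left of \eqref{eq:bonami} is $X+Y$, where
\begin{equation}
X=\eta_0\otimes\varphi_n^{1/4}\,,\qquad Y=\lambda\sum_{j\geq1}\eta_j\otimes e_j\varphi_n^{-1/4}\,.
\end{equation}
By the induction hypothesis and the choice of $\lambda$, the norms $x=\|X\|_4$ and $y=\|Y\|_4$ satisfy $x^2\leq\|\xi_0\|_2^2$ and $4y^2\leq\sum_{j\geq1}\|\xi_j\|_2^2$.
In the expansion of $\|X+Y\|_4^4$ the terms linear in $Y$ or $Y^*$ vanish, because $\tr[\varphi_n^{1/2}e_j]=0$ for $j\geq1$.
H\"older's inequality bounds the rest by
\begin{equation}
x^4+6x^2y^2+4xy^3+y^4\leq(x^2+4y^2)^2\leq\|\xi\|_2^4\,,
\end{equation}
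which proves \eqref{eq:bonami}.

The maps $\xi\mapsto(\lambda^{z\cN}\xi)\rho^{-z/4}$ are analytic in $z$.
They are isometries of the $2$-norm for $\operatorname{Re}z=0$, and by \eqref{eq:bonami} they are contractions from the $2$-norm to the $4$-norm for $\operatorname{Re}z=1$.
Stein's interpolation theorem therefore gives $\|(\lambda^{\theta\cN}\xi)\rho^{-\theta/4}\|_r\leq\|\xi\|_2$ for $\theta\in[0,1]$ and $\frac1r=\frac12-\frac\theta4$.
Equality holds at $\theta=0$.
For invertible $\xi$ with $\|\xi\|_2=1$, the derivative of the logarithm there is
\begin{equation}
\cE_\rho(\xi)\log\lambda-\tfrac14\tr[\xi^*\xi\log\rho]-\tfrac14S(\xi^*\xi)\leq0\,.
\end{equation}
This is the desired bound on $D(\xi^*\xi,\rho)$, and it extends to all $\xi$ by continuity.
The bound on $D(\xi\xi^*,\rho)$ follows because $\cE_\rho(\xi^*)=\cE_\rho(\xi)$.

\end{document}
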